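# Beyond Conductance: Partitioning Multi-modal Distributions into Rapidly Mixing Basins

Claude

*Autonomous unpublished manuscript*

## Abstract

Most guarantees for multi-modal sampling begin by breaking the target into pieces on which a local Markov chain mixes quickly. If $k$ pieces suffice, then the $(k+1)$-st eigenvalue $\lambda_{k+1}$ of the chain is large. Ge, Lee and Risteski used this implication in reverse: they bounded the eigenvalue for Langevin diffusion, discretized the diffusion, and partitioned the resulting graph. On general graphs, such a partition must lose a factor of $k$ in the spectral gap.

We ask whether the diffusion itself has to pay this price, and show that it does not. For every smooth positive density on $\mathbb R^d$, or on a closed Riemannian manifold, the space splits into at most $k$ open regions, each with spectral gap $\Omega(\lambda_{k+1}/\log^2(k+1))$. The constant is universal, and no curvature or tail condition is needed. A loss of $\log k$ is unavoidable in general. When $\lambda_k$ is well below $\lambda_{k+1}$, the loss is only a constant.

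Our regions are basins of attraction. A variational problem selects at most $k$ wells, and a smooth flow drains the rest of the space into them.

## 1 Introduction

Much of the progress on sampling beyond log-concavity follows one plan. The target $p\propto e^{-f}$ is split into a few pieces on which a local chain mixes quickly, and tempering or a good initialization distributes mass among the pieces. The pieces may be disjoint sets [MR02, WSH09, GLR17] or overlapping mixture components [GLR18, Zho25, Qin26]. Sets are the stronger notion, since conditioning on the sets of a partition produces a mixture. They are also what one usually means by the modes of $p$.

Either kind of decomposition is visible in the spectrum. If there are $k$ pieces, each with spectral gap at least $\gamma$, then $\lambda_{k+1}\ge\gamma$. For sets this is Neumann bracketing, and for mixtures it is Lemma 6.1 of [GLR17].

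To analyze simulated tempering, Ge, Lee and Risteski [GLR17] needed a converse that produces sets. They obtained one by discretizing Langevin diffusion and applying a graph theorem of Oveis Gharan and Trevisan [OT14], at the cost of a high power of $k$. They remarked that a graph theorem about spectral gaps, rather than conductance, might do better.

However, no theorem for general graphs can lose less than a factor of $k$. A vertex that drains equally into $k$ wells must be given to one of them, and it then keeps only a $1/k$ fraction of its exits (Appendix A). This obstruction relies on the vertex being indivisible, which suggests the following question.

> If we never pass to a graph, how well can a diffusion with at most $k$ small eigenvalues be cut into $k$ rapidly mixing regions?

### 1.1 Our results

We show that the loss drops from polynomial to polylogarithmic.

**Theorem 1.1 (main, informal).** *For any smooth positive density and any $k$, there is a partition into at most $k$ open regions on each of which Langevin diffusion has spectral gap $\Omega(\lambda_{k+1}/\log^2(k+1))$. The relaxation times of the regions add up to $O(k/\lambda_{k+1})$.*

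Thus Neumann bracketing, applied to the best partition, determines every eigenvalue up to a factor $O(\log^2(k+1))$. This includes the Laplace–Beltrami eigenvalues of any closed manifold, with a constant independent of its dimension and geometry.

When the distribution has $k$ clearly separated modes, the dependence on $k$ disappears.

**Theorem 1.2 (separated case, informal).** *If $\lambda_{k+1}/\lambda_k$ exceeds a large constant times $\log^2(k+1)$, there is a partition into exactly $k$ regions, each with spectral gap $\Omega(\lambda_{k+1})$.*

We can also turn any mixture into a partition. In particular, a mixture of $n$ gaussians with covariance $\sigma^2I$ has a partition into at most $n$ regions of mass at least $w_{\min}/2$ and relaxation time $O(\sigma^2\log^2(n+1))$. This time does not depend on the dimension, the means or the weights. For comparison, assigning each point to its most likely component and comparing densities gives the bound $n\sigma^2$, and even that uses the convexity of the cells.

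In Appendix A we show that a loss of $\Omega(\log k)$ is necessary, that the bound on the sum is optimal, and that Theorems 1.1 and 1.2 fail for finite chains. We do not close the gap between $\log k$ and $\log^2k$. The partition is a tool for analysis, and we give no algorithm for computing it.

### 1.2 Prior work

The closest result is that of Oveis Gharan and Trevisan [OT14]. They partition a graph into at most $k$ sets with inner conductance $\Omega(\lambda_{k+1}/k^2)$ and controlled outer conductance; see [SZZ26] for recent algorithms. Cheeger's inequality turns this into an inner spectral gap of $\Omega(\lambda_{k+1}^2/k^4)$. Lovász [Lov16] proves expansion for nodal domains, but after reweighting by the eigenvector.

Higher-order Cheeger inequalities [LOT14, Mic15], including the sharp form in [Li26], find disjoint sets that are hard to leave. They do not control mixing inside the sets. Koehler, Lee and Vuong [KLV24] work directly with a lower bound on $\lambda_{k+1}$, without a partition. We know of no earlier general partition theorem whose loss in the inner spectral gap is subpolynomial in $k$.

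Several of our ingredients have precedents. Finding cores first and attaching the remainder afterwards is the scheme of [OT14]. The logarithmic reward for splitting adapts the charging argument of [KVV04], with volume replaced by the spectral mass of [LOT14]. Our perturbations of disjointly supported functions follow [CTV05], and our level-set arguments are versions of Maz'ya's truncation method [Maz11]. Certifying an eigenvalue bound by a vector field is classical.

Finally, cutting along flow lines is the idea behind Neumann domains [MF14, BF16]. These use the gradient flow of a single eigenfunction, which does not by itself bound the spectral gaps of the pieces from below.

## 2 Preliminaries

### 2.1 Langevin diffusion and partitions

Let $\Omega$ be $\mathbb R^d$ or a closed Riemannian manifold. Let $p$ be a probability measure with density $e^{-f}$, where $f$ is smooth. Integrals, inner products and the norm $\|\cdot\|$ are with respect to $p$ unless another measure is shown. We write $g_\pm=\max\{\pm g,0\}$, and $C$ denotes a universal constant.

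Let $H$ be the space of $g\in L^2(p)$ with weak gradient in $L^2(p)$. Define
$$\mathcal E(g,h)=\int\nabla g\cdot\nabla h,\qquad \operatorname{div}_pV=\operatorname{div}V-\nabla f\cdot V,\qquad \mathscr Lg=\operatorname{div}_p\nabla g,$$
and write $\mathcal E(g)=\mathcal E(g,g)$. The operator $\mathscr L$ generates Langevin diffusion. We set
$$\lambda_j=\inf_{S\subseteq H,\ \dim S=j}\ \max_{0\ne g\in S}\frac{\mathcal E(g)}{\|g\|^2},$$
so $\lambda_1=0$. We do not assume that the spectrum is discrete.

**Definition 2.1.** A *partition* is a finite family of disjoint nonempty open sets whose union has full measure. The *Poincaré constant* $C_P(A)$ of an open set $A$ is the least $\tau$ such that
$$\inf_{c\in\mathbb R}\int_A(g-c)^2\le\tau\int_A|\nabla g|^2\qquad\text{for all bounded }g\in C^1(A).$$

The inequality extends to the weighted Sobolev space on $A$ by approximation and truncation. So $1/C_P(A)$ is the Neumann spectral gap of $A$, and $C_P(A)$ is its relaxation time.

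**Lemma 2.2 (Easy direction; cf. [GLR17, Lemma 6.1]).** *Suppose $p=\sum_{j=1}^nw_jp_j$, where $w_j>0$ and each probability measure $p_j$ satisfies $\operatorname{Var}_{p_j}(g)\le\tau\int|\nabla g|^2dp_j$ on $C_c^\infty$. Then $\lambda_{n+1}\ge1/\tau$. In particular, a partition into $n$ sets gives $\lambda_{n+1}\ge1/\max_iC_P(A_i)$.*

*Proof.* Since $C_c^\infty$ is dense in $H$ and $w_jp_j\le p$, the inequalities extend to $H$. Any subspace of dimension $n+1$ contains a nonzero $g$ with mean zero under every $p_j$. Summing the inequalities gives $\|g\|^2\le\tau\mathcal E(g)$. ∎

### 2.2 Standard analytic facts

We use the following facts freely; see [GT01, Gri09].

- The space $H$ is closed under Lipschitz functions, maxima, minima, and products of bounded members. The gradient of $g\in H$ vanishes a.e. on each level set of $g$. Nonnegative members of $H$ are limits of nonnegative functions in $C_c^\infty$.
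- The semigroup $P_t=e^{t\mathscr L}$ is self-adjoint, preserves positivity and fixes constants. For $t>0$ and $g\in L^2(p)$, the function $P_tg$ is smooth.
- Weak solutions of $-\mathscr Lg=ag+a'$, with $a,a'$ constant, are smooth.

For $v\in H$ and bounded $F$, we write $-\mathscr Lv\le F$ on an open set $O$ if $\mathcal E(v,\varphi)\le\int F\varphi$ for all nonnegative $\varphi\in C_c^\infty(O)$. When $O=\Omega$, this extends to all nonnegative $\varphi\in H$.

**Lemma 2.3 (Semicontinuity of subsolutions).** *Suppose $v\in H$ is bounded and $-\mathscr Lv\le a$ on $O$ for a constant $a$. Then every point of $O$ is a Lebesgue point of $v$, and the Lebesgue values form an upper semicontinuous function.*

*Proof.* In dimension one, $v$ is continuous. Otherwise, let $M_r$ be the essential supremum of $v$ on $B(x,r)$. By the weak Harnack inequality [GT01, Theorem 8.18], the average of $M_{4r}-v$ over $B(x,2r)$ is $O(M_{4r}-M_r)+o(1)$ as $r\to0$. So $x$ is a Lebesgue point with value $\lim_{r\to0}M_r$, and this limit is upper semicontinuous in $x$. ∎

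## 3 Our construction

Fix $k\ge1$ and $0<\Lambda\le\lambda_{k+1}$. By rescaling distances, we assume in the construction and its analysis that $\Lambda=256$. We make no attempt to optimize constants.

**Confining the wells.** On a closed manifold, let $K=\Omega$. On $\mathbb R^d$, choose $R\ge10$ such that
$$\mathcal E(g)\ge\|g\|^2\qquad\text{for all }g\in C_c^\infty(\{|x|>R/2\}),\tag{1}$$
and let $K=\{|x|<R\}$. If no such $R$ existed, we could find $k+1$ disjointly supported functions with $\mathcal E(g)<\|g\|^2$, which would give $\lambda_{k+1}<1$.

**Spectral mass.** The spectral subspace of $-\mathscr L$ for $[0,256)$ has dimension at most $k$. Let $\{\phi_j\}$ be an orthonormal basis of it consisting of eigenfunctions, and set
$$\rho=256\sum_j\phi_j^2,\qquad s(\psi)=\int\psi\rho .$$
The function $\rho$ is smooth, and $\int\rho\le256k$. Let $\omega(s)=2$ for $0\le s\le1$, and
$$\omega(s)=1+\frac1{2\sqrt s}+\frac{\ln(256k/s)}{2\ln(256k)}\qquad\text{for }1\le s\le256k .$$
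Then $\omega$ is Lipschitz and nonincreasing, with values in $[1,2]$.

**The objective.** A *configuration* is a tuple $(\psi_0,\psi_1,\dots,\psi_{k+1})$ of $[0,1]$-valued functions in $H$ such that $\psi_i\psi_j=0$ for $i\ne j$, and $\psi_i=0$ outside $K$ for $i\ge1$. The nonzero functions among $\psi_1,\dots,\psi_{k+1}$ are its *wells*. Its *height* is
$$U=\sum_{i\ge1}\psi_i-\psi_0 .$$
Note that $|U|\le1$, that $U_+=\sum_{i\ge1}\psi_i$, and that $\mathcal E(U)=\sum_{i\ge0}\mathcal E(\psi_i)$. We maximize
$$J=\underbrace{64\sum_{i\ge1}\omega(s(\psi_i))\,\|\psi_i\|^2}_{\text{reward}}\;-\;\underbrace{\mathcal E(U)}_{\text{energy}}\;-\;\underbrace{\|1+U\|^2}_{\text{penalty}} .$$
From a maximizer we build a smooth vector field. The regions are the basins of the wells under its flow, and they have the following properties.

**Theorem 3.1 (Main theorem).** *Let $k\ge1$ and $0<\Lambda\le\lambda_{k+1}$. There is a partition $A_1,\dots,A_\ell$ with $\ell\le k$ such that:*

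1. *$\max_iC_P(A_i)\le C\ln^2(k+1)/\Lambda$.*
2. *$\sum_iC_P(A_i)\le Ck/\Lambda$.*
3. *If $\lambda_k<\Lambda/(C\ln^2(k+1))$, then $\ell=k$ and $\max_iC_P(A_i)\le C/\Lambda$.*
4. *For each $i$, some nonzero $g\in H$ with compact support in $A_i$ satisfies $\mathcal E(g)\le\frac\Lambda2\|g\|^2$.*

Item 4 says that the lowest Dirichlet eigenvalue of each region is at most $\Lambda/2$. In other words, each region can hold the diffusion for a time of order $1/\Lambda$.

**Corollary 3.2 (From mixtures to partitions).** *In the setting of Lemma 2.2, there is a partition into at most $n$ regions with $C_P(A_i)\le C\tau\ln^2(n+1)$. Each region has $p_j(A_i)\ge1/2$ for some $j$, so $p(A_i)\ge w_{\min}/2$.*

For gaussians with covariance at most $\sigma^2I$, we may take $\tau=\sigma^2$.

## 4 Overview of proof

### 4.1 Finding the wells

In Section 5 we compare a maximizer with configurations obtained by deleting, splitting, adding or lowering wells.

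Deleting a well shows that each well has small energy, so there are at most $k$ of them. Splitting a well leaves one part with at most half its spectral mass, and that part earns a higher reward. Splitting must therefore be expensive, which gives a Poincaré inequality for $\psi_i^2p$. Adding a well shows that the space outside the wells cannot hold the diffusion for long.

Lowering $U$ shows that $U$ is subharmonic wherever it is below a small positive constant. This is the purpose of the penalty. It lets a single gradient flow carry mass across the edge of a well and into its interior, where the weight $\psi_i^2$ is bounded below.

### 4.2 Draining the rest of the space

In Section 6 we encode this information in a smooth field $V$ satisfying, up to constants,
$$\operatorname{div}_pV\ \ge\ |V|^2+1-\sum_i\psi_i^2 .$$
Integrating against $g^2$ bounds $\int g^2$ in terms of the energy of $g$ and its mass in the wells.

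The key point is that this integration by parts is valid on *every union of flow lines*, with the same constants, because no flux crosses the boundary of such a set. Flow lines of a smooth field do not branch, so almost every point belongs to the basin of exactly one well. This is the step that is unavailable on a graph. Section 7 combines it with the Poincaré inequalities for the wells.

## 5 Defining the wells

### 5.1 Counting the wells

**Lemma 5.1 (Few wells).** *The objective $J$ has a maximizer. Any maximizer has at most $k$ wells, and each well satisfies*
$$\mathcal E(\psi_i)\le127\|\psi_i\|^2,\qquad\int\psi_i\le64\|\psi_i\|^2,\qquad s(\psi_i)\ge2.\tag{2}$$

*Proof.* The reward is at most $128$, and the configuration with $\psi_0=1$ has $J=0$. So there is a maximizing sequence with bounded energy. By Rellich's theorem on an exhausting sequence of balls, a subsequence converges a.e. and weakly in $H$. The limit is a configuration. The reward and the penalty converge by dominated convergence, and the energy is lower semicontinuous. Hence the limit is a maximizer.

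Replacing a well $\psi$ by $0$ cannot increase $J$, so
$$\mathcal E(\psi)+2\int\psi+\|\psi\|^2\le128\|\psi\|^2 .$$
This gives the first two bounds. The wells are orthogonal both in $L^2(p)$ and for $\mathcal E$. If there were $k+1$ of them, we would have $\lambda_{k+1}\le127$.

The component of $\psi$ orthogonal to all the $\phi_j$ has squared norm at most $\mathcal E(\psi)/256\le\|\psi\|^2/2$. By Cauchy–Schwarz,
$$\tfrac12\|\psi\|^2\le\sum_j\langle\psi,\phi_j\rangle^2\le\Big(\int\psi\Big)\frac{s(\psi)}{256}\le\tfrac14\|\psi\|^2s(\psi).$$
This gives the third bound. ∎

From now on, fix a maximizer and label its wells $\psi_1,\dots,\psi_\ell$. The slot $\psi_{k+1}=0$ is free. Write $s_i=s(\psi_i)$, so that $\sum_is_i\le256k$, and define
$$\delta_i=\omega(s_i/2)-\omega(s_i)=\frac{\sqrt2-1}{2\sqrt{s_i}}+\frac{\ln2}{2\ln(256k)}\ \in(0,1).\tag{3}$$

### 5.2 Poincaré inequalities inside the wells

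**Lemma 5.2 (Wells mix rapidly).** *Let $\kappa_i=8/\delta_i^2$. For every bounded $g\in H$,*
$$\inf_c\int\psi_i^2(g-c)^2\le\kappa_i\int\psi_i^2|\nabla g|^2.\tag{4}$$

*Proof.* Drop the index $i$ and let $\nu=\psi^2p$. Take $\theta\in H$ with values in $[-\pi/2,\pi/2]$. Using the free slot, replace $\psi$ by the two functions $\psi^\pm=\psi\,(\sin\theta)_\pm$.

The penalty does not increase. By Cauchy–Schwarz,
$$|\nabla(\psi\sin\theta)|^2=|\sin\theta\,\nabla\psi+\cos\theta\,\psi\nabla\theta|^2\le|\nabla\psi|^2+\psi^2|\nabla\theta|^2,$$
so the energy increases by at most $\int|\nabla\theta|^2d\nu$.

Since $s(\psi^+)+s(\psi^-)\le s(\psi)$, both new values of $\omega$ are at least the old value, and one exceeds it by at least $\delta$. Also $\|\psi^\pm\|^2\ge\nu(\theta=\pm\pi/2)$. Maximality therefore gives
$$64\,\delta\,\min_\pm\nu\big(\theta=\pm\tfrac\pi2\big)\le\int|\nabla\theta|^2d\nu+128\,\nu\big(|\theta|<\tfrac\pi2\big).\tag{5}$$

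Shift $g$ so that $0$ is a median under $\nu$. Let $r=\sqrt{1+\delta/4}$, and let $m_j=\nu(g\ge r^j)$ for $j\in\mathbb Z$. Choose $\theta$ equal to $-\pi/2$ where $g\le r^j$, equal to $\pi/2$ where $g\ge r^{j+1}$, and affine in $g$ in between. The minimum in (5) is then $m_{j+1}$, so
$$64\,\delta\,m_{j+1}\le\frac{\pi^2}{r^{2j}(r-1)^2}\int_{\{r^j<g<r^{j+1}\}}|\nabla g|^2d\nu+128\,(m_j-m_{j+1}).$$

Multiply by $r^{2j}$ and sum over $j$. The sum $S=\sum_jr^{2j}m_{j+1}$ is finite, and the last terms add up to $128(r^2-1)S=32\delta S$. Since $r-1\ge\delta/9$, we get
$$32\,\delta S\le\frac{800}{\delta^2}\int_{\{g>0\}}|\nabla g|^2d\nu .$$
Summing a geometric series at each point gives $S\ge\frac1{r^2(r^2-1)}\int g_+^2\,d\nu$. As $r^2\le5/4$, this implies $32\delta S\ge100\int g_+^2\,d\nu$. Adding the corresponding bound for $-g$ proves (4). ∎

### 5.3 Escaping from the region outside the wells

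**Lemma 5.3 (No well is missed).** *If $g\in C_c^\infty(\Omega)$ and $gU_+=0$ a.e., then $\mathcal E(g)\ge\frac34\|g\|^2$.*

*Proof.* Let $\varphi\in H$ take values in $[0,1]$, vanish outside $K$, and satisfy $\varphi U_+=0$. Put $(2\varphi-1)_+$ in the free slot and replace $\psi_0$ by $\min\{\psi_0,(1-2\varphi)_+\}$. This is a configuration with height $\max\{U,2\varphi-1\}$.

The reward increases by at least $64\,p(\varphi=1)$. The energy increases by at most $4\mathcal E(\varphi)$, and the penalty by at most $4\|\varphi\|^2$. Hence
$$16\,p(\varphi=1)\le\mathcal E(\varphi)+p(\varphi>0).$$

Suppose first that $g$ vanishes outside $K$. Apply this inequality to $\varphi_j=\min\{1,(2^{-j}|g|-1)_+\}$, multiply by $4^j$, and sum over $j\in\mathbb Z$. With $S=\sum_j4^jp(|g|\ge2^j)$, we obtain $4S\le\mathcal E(g)+S$. Since $\|g\|^2/3\le S<\infty$, it follows that $\|g\|^2\le\mathcal E(g)$. This settles the case of a closed manifold.

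On $\mathbb R^d$, choose a smooth $\vartheta$ that equals $0$ near $\{|x|\le R/2\}$, equals $\pi/2$ outside $K$, and has $|\nabla\vartheta|\le1/2$. Apply the bound just proved to $g\cos\vartheta$, and apply (1) to $g\sin\vartheta$. This gives
$$\|g\|^2\le\mathcal E(g\cos\vartheta)+\mathcal E(g\sin\vartheta)=\mathcal E(g)+\int g^2|\nabla\vartheta|^2\le\mathcal E(g)+\tfrac14\|g\|^2 .\qquad∎$$

### 5.4 Differential inequalities

**Lemma 5.4 (First-order conditions).** *On $\Omega$, and for $1\le i\le\ell$,*
$$-\mathscr LU\le128\,U_+-(1+U),\tag{6}$$
$$-\mathscr L\psi_i\le128\,\psi_i.\tag{7}$$
*Moreover, each well has a continuous representative.*

*Proof.* Fix a nonnegative $\varphi\in C_c^\infty(\Omega)$ and $t>0$. Replacing a well $\psi_i$ by $(\psi_i-t\varphi)_+$ does not increase its spectral mass. Since $(\psi_i-t\varphi)_+^2\ge\psi_i^2-2t\psi_i\varphi$, the reward drops by at most $256\,t\int\psi_i\varphi$.

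For (6), make this replacement in every well, and replace $\psi_0$ by $\min\{1,(U-t\varphi)_-\}$. The new height is $\max\{U-t\varphi,-1\}$, whose energy and penalty are at most those of $U-t\varphi$. By maximality,
$$0\ge-256\,t\int U_+\varphi+2t\,\mathcal E(U,\varphi)+2t\int(1+U)\varphi-O(t^2).$$
Divide by $2t$ and let $t\to0$.

For (7), change only $\psi_i$. The penalty does not increase, and $\mathcal E((\psi_i-t\varphi)_+)\le\mathcal E(\psi_i-t\varphi)$. The same argument applies.

For continuity, let $v=\psi_i-\sum_{j\ne i}\psi_j$, where the sum includes $j=0$. Take $\varphi$ supported in $K$. Replace $\psi_i$ by $\min\{1,(v+t\varphi)_+\}$, and every other $\psi_j$ by $(\psi_j-t\varphi)_+$. The result is a configuration with energy at most $\mathcal E(v+t\varphi)$, whereas the old energy was $\mathcal E(v)$.

Each function changes by at most $t\varphi$ pointwise. Since $\omega$ is Lipschitz and $\rho$ is bounded on $K$, the reward and penalty together change by at most $2at\int\varphi$, for some finite $a$ independent of $t$ and $\varphi$. Hence $\mathcal E(v,\varphi)\ge-a\int\varphi$, that is, $-\mathscr L(-v)\le a$ on $K$.

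Now represent $\psi_i$ and $v$ by their Lebesgue values. By (7) and Lemma 2.3, $\psi_i$ is upper semicontinuous on $\Omega$. By Lemma 2.3 applied to $-v$, the function $\psi_i=v_+$ is lower semicontinuous on $K$. At a point outside $K$, it vanishes on a fixed positive fraction of every small ball, so its Lebesgue value is $0$. Being nonnegative, it is lower semicontinuous there too. ∎

We use these continuous representatives from now on. In particular, $U_+$ is continuous with compact support, and the open sets $\{\psi_i>0\}$ are disjoint.

**Lemma 5.5 (The case of $k$ wells).** *If $\ell=k$, then (4) holds with $\kappa_i=1$.*

*Proof.* For bounded $h\in H$, inequality (7) gives
$$\mathcal E(\psi_ih)=\int\psi_i^2|\nabla h|^2+\mathcal E(\psi_i,\psi_ih^2)\le\int\psi_i^2|\nabla h|^2+128\|\psi_ih\|^2 .$$
Suppose some bounded $g$ has $\int\psi_i^2g=0$ and $\int\psi_i^2|\nabla g|^2<\int\psi_i^2g^2$. Then $\mathcal E\le129\|\cdot\|^2$ on the two-dimensional span of $\psi_i$ and $\psi_ig$. Adding the other $k-1$ wells shows that $\lambda_{k+1}\le129$, a contradiction. ∎

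When $\ell=k$, we redefine $\kappa_i=1$ for all $i$.

## 6 Constructing the flow

Set
$$b=21000,\qquad\eta=\frac1{10^5\,b^2\max\{1,\kappa_1,\dots,\kappa_\ell\}},\qquad\tilde\psi_i=(\psi_i-3\eta)_+ .$$

### 6.1 Smoothing the height

Flow lines need a smooth field, so we first run the diffusion on $U$ for a short time.

**Lemma 6.1 (Smooth height).** *There is a smooth $u:\Omega\to[-1,1]$ such that $U-\eta\le u$ almost everywhere and, at every point,*
$$u\le U_++\eta,\qquad\mathscr Lu\ge1+u-128(U_++\eta).$$

*Proof.* Let $u_t=P_tU$, which is smooth with values in $[-1,1]$. Testing (6) against $P_t\varphi$ and using self-adjointness gives
$$\mathscr Lu_t\ge1+u_t-128P_tU_+\ge-128 .$$
Integrating in time shows that $u_t\ge U-128t$ a.e. We also have $u_t\le P_tU_+$.

For $\zeta\in C_c^\infty$, we have $\|P_t\zeta-\zeta\|_\infty\le t\|\mathscr L\zeta\|_\infty$. The function $U_+$ is a uniform limit of such $\zeta$, and $P_t$ contracts the supremum norm. So $P_tU_+\to U_+$ uniformly as $t\to0$. Take $u=u_t$ with $t$ small enough. ∎

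### 6.2 The vector field

**Lemma 6.2 (Draining field).** *There is a smooth vector field $V$ on $\Omega$, equal to $60e^u\nabla u$ on $\{u>0\}$, such that*
$$\operatorname{div}_pV\ge\frac{|V|^2}b+\frac18-2b^2\sum_{i=1}^\ell\tilde\psi_i^2.\tag{8}$$

The gradient of $u$ does the job except where $u$ is close to $-1$. There we add a second field, supplied by Lemma 5.3.

*Proof.* Let $W=\{u<-1/8\}$. Then $U_+=0$ on $W$. By Lemma 5.3, the form $\mathcal E(h)-\frac12\|h\|^2$ is coercive on the closure of $C_c^\infty(W)$ in $H$. Let $h$ minimize $\mathcal E(h)-\frac12\|h\|^2-2\int h$ over this space.

Replacing $h$ by $|h|$, we may assume $h\ge0$. On $W$, the minimizer solves $-\mathscr Lh=h/2+1$, so it is smooth. It is also positive, since at a zero we would have $-\mathscr Lh\le0$. Hence $Y=-\nabla\ln h$ satisfies
$$\operatorname{div}_pY=-\frac{\mathscr Lh}h+|Y|^2\ge\frac12+|Y|^2\qquad\text{on }W.$$

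Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-3/4]$, vanishes on $[-1/4,\infty)$, and has $|\chi_0'|\le3$. Put $\chi=\chi_0(u)$ and
$$V=60e^u\nabla u+\chi^2Y .$$
The second term extends smoothly by zero outside $W$.

Since $22\le60e^u\le164$, Lemma 6.1 gives
$$\operatorname{div}_p(60e^u\nabla u)\ge22|\nabla u|^2+22(1+u)-b(U_++\eta).$$
For the second term,
$$\operatorname{div}_p(\chi^2Y)\ge\chi^2\big(\tfrac12+|Y|^2\big)-6\chi|\nabla u||Y|\ge\tfrac12\chi^2+\tfrac12\chi^2|Y|^2-18|\nabla u|^2 .$$
We have $22(1+u)+\frac12\chi^2\ge\frac12$ everywhere, and $4|\nabla u|^2+\frac12\chi^2|Y|^2\ge|V|^2/b$. Adding the two displays yields
$$\operatorname{div}_pV\ge|V|^2/b+\tfrac12-b(U_++\eta).$$

Finally, at most one $\tilde\psi_i$ is nonzero at any point. Using $4b\eta\le\frac14$ and $x\le\frac18+2x^2$, we get
$$b(U_++\eta)\le4b\eta+b\sum_i\tilde\psi_i\le\tfrac38+2b^2\sum_i\tilde\psi_i^2 .\qquad∎$$

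### 6.3 Restricting to unions of flow lines

An *orbit* is the image of a maximal integral curve of $V$. Since $V$ is smooth, each point lies on exactly one orbit. The next lemma requires no regularity of the boundary of $A$.

**Lemma 6.3 (Restriction without loss).** *Let $A$ be a Borel set that is a union of orbits. Let $g$ be bounded and $C^1$ on an open set containing $A$. Then*
$$\int_Ag^2\le8b\int_A|\nabla g|^2+16b^2\sum_{i=1}^\ell\int_A\tilde\psi_i^2g^2.\tag{9}$$

*Proof.* We may assume $\int_A|\nabla g|^2<\infty$. Take $\zeta\in C_c^\infty(\Omega)$ and let $X=\zeta^2V$. This field has compact support, so it generates diffeomorphisms $\Phi_t$ for all $t\in\mathbb R$. Each integral curve of $X$ lies in an orbit of $V$, so $\Phi_t(A)=A$.

Let $j_t$ be the Jacobian of $\Phi_t$ relative to $p$. By change of variables,
$$\int_A(F\circ\Phi_t)\,j_t=\int_AF\tag{10}$$
for every $F$ integrable on $A$.

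The function $D=\operatorname{div}_p(g^2X)$ is integrable on $A$. At each point of $A$, Liouville's formula gives
$$\frac d{dt}\big[(g^2\circ\Phi_t)\,j_t\big]=(D\circ\Phi_t)\,j_t .$$
Integrate over $A\times[0,1]$. Fubini's theorem applies by (10) with $F=|D|$. Using (10) with $F=g^2$ and with $F=D$, we conclude that $\int_AD=0$. Expanding $D$,
$$\int_A(\zeta g)^2\operatorname{div}_pV=-2\int_A\zeta g\,V\cdot\nabla(\zeta g)\le\frac1b\int_A(\zeta g)^2|V|^2+b\int_A|\nabla(\zeta g)|^2 .$$

Substituting (8) and cancelling the finite term containing $|V|^2$ proves (9) for $\zeta g$. On a closed manifold, take $\zeta=1$. On $\mathbb R^d$, let $\zeta\uparrow1$ with $\|\nabla\zeta\|_\infty\to0$. ∎

## 7 Proof of main theorem

*Proof of Theorem 3.1.* We define the regions, bound their Poincaré constants, and then collect the four conclusions.

**The regions.** Let $T_i=\{u>\eta\}\cap\{\psi_i>0\}$. Since $u\le U_++\eta$, the set $\{u>\eta\}$ is the disjoint union of the open sets $T_i$. There, $V$ is a positive multiple of $\nabla u$, so $u$ does not decrease along the flow. An integral curve that enters $T_i$ therefore stays in $\{u>\eta\}$, and by connectedness it stays in $T_i$.

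Let $A_i$ be the union of the orbits that meet $T_i$. These sets are disjoint by the previous paragraph. They are open because integral curves depend continuously on their starting points.

On $\{\psi_i>0\}$, the bound $u\ge\psi_i-\eta$ holds almost everywhere, and hence everywhere by continuity. So the compact set $\{\psi_i\ge3\eta\}$, which contains the support of $\tilde\psi_i$, lies in $T_i\subseteq A_i$.

The remaining set $Z=\Omega\setminus\bigcup_iA_i$ is a closed union of orbits on which every $\tilde\psi_i$ vanishes. Lemma 6.3 with $g=1$ gives $p(Z)=0$.

By (2),
$$\|\tilde\psi_i\|^2\ge\|\psi_i\|^2-6\eta\int\psi_i\ge(1-384\eta)\|\psi_i\|^2 .$$
Thus $\tilde\psi_i\ne0$, and $\mathcal E(\tilde\psi_i)\le\mathcal E(\psi_i)\le128\|\tilde\psi_i\|^2$. So the $A_i$ form a partition, and item 4 holds.

**The Poincaré constants.** Fix $i$ and drop the index. Let $g\in C^1(A)$ be bounded, with $\int_A|\nabla g|^2<\infty$. Define $\xi=(1-3\eta/\psi)_+$, with $\xi=0$ where $\psi=0$. Then $\xi$ is a Lipschitz function of $\psi$, it has compact support in $A$, and $\psi\xi=\tilde\psi$. Hence $\xi g$ and $\xi g^2$, extended by zero, belong to $H$.

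Subtract a constant from $g$ so that $\int\psi^2\xi g=0$. We have the pointwise identity
$$|\nabla(\xi g)|^2=\xi^2|\nabla g|^2+\nabla\xi\cdot\nabla(\xi g^2).$$
On $\{\psi>3\eta\}$, we have $\psi^2\nabla\xi=3\eta\nabla\psi$. Elsewhere, $\nabla(\xi g^2)=0$ a.e. Applying (4) to $\xi g$ and then using (7), we find
$$\int_A\tilde\psi^2g^2\le\kappa\Big[\int_A\tilde\psi^2|\nabla g|^2+3\eta\,\mathcal E(\psi,\xi g^2)\Big]\le\kappa\int_A|\nabla g|^2+384\,\kappa\eta\int_Ag^2 .$$

Now substitute this into (9). The functions $\tilde\psi_j$ with $j\ne i$ vanish on $A$, and $16b^2\cdot384\,\kappa\eta\le\frac12$. Rearranging gives
$$C_P(A_i)\le16b+32b^2\kappa_i\le33b^2\kappa_i.\tag{11}$$

**Putting the bounds together.** By (3), $\kappa_i\le C\min\{s_i,\ln^2(k+1)\}$. Since $\sum_is_i\le256k$, inequality (11) proves items 1 and 2 after undoing the rescaling.

If $\ell<k$, then Lemma 2.2 and item 1 give
$$\lambda_k\ge\lambda_{\ell+1}\ge\frac{\Lambda}{C\ln^2(k+1)} .$$
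So the hypothesis of item 3 forces $\ell=k$. In that case $\kappa_i=1$, and (11) proves item 3. ∎

*Proof of Corollary 3.2.* By Lemma 2.2, we may apply Theorem 3.1 with $k=n$ and $\Lambda=1/\tau$. It remains to bound the masses.

Let $g$ be the function that item 4 provides for $A_i$. By averaging over the components, some $j$ satisfies $\int g^2dp_j>0$ and $\tau\int|\nabla g|^2dp_j\le\frac12\int g^2dp_j$. The Poincaré inequality for $p_j$ and Cauchy–Schwarz then give
$$\tfrac12\int g^2dp_j\le\Big(\int g\,dp_j\Big)^2\le p_j(A_i)\int g^2dp_j .\qquad∎$$

**Remark 7.1.** The dependence on $k$ in item 1 comes only from Lemma 5.2. One logarithm counts how often the spectral mass can be halved. It is squared because a split gives up the reward on a band around the cut. We do not know whether item 1 holds with a single logarithm.

## A Examples

**A logarithmic loss is necessary.** Let $p$ be the standard gaussian on $\mathbb R^d$, with $d$ a multiple of $5$, and let $k=2^d$. The eigenfunctions are the Hermite polynomials, and each eigenvalue equals the degree. The number of eigenvalues at most $d/5$ is
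$$\binom{6d/5}{d/5}\le(6e)^{d/5}\le2^d,$$
so $\lambda_{k+1}>d/5$.

Any partition into at most $k$ regions has a region $A$ with $p(A)\ge2^{-d}$. The conditional density on $A$ is at most $2^d(2\pi)^{-d/2}\le1$, so its differential entropy is nonnegative. That entropy is also at most $\frac d2\ln(2\pi ev)$, where $v$ is the largest eigenvalue of the conditional covariance. Testing with a linear function gives
$$C_P(A)\ge v\ge\frac1{2\pi e}\ge\frac{\log_2k}{86\,\lambda_{k+1}} .$$

**The bound on the sum is optimal.** Let $p$ be uniform on a circle of length $k$, so that $\lambda_{k+1}\ge\pi^2$. A region with finite Poincaré constant is connected, and if it has length $L_i$ then $C_P(A_i)\ge L_i^2/(4\pi^2)$. At most $k$ lengths that sum to $k$ satisfy $\sum_iL_i^2\ge k$. Hence $\sum_iC_P(A_i)\ge k/(4\lambda_{k+1})$.

**Finite chains must lose a factor of $k$.** This is a weighted version of [OT14, Example 1.10]. Take a hub and $k\ge2$ leaves. From the hub, move to a uniformly random leaf. From a leaf, move to the hub with probability $\varepsilon$, and otherwise stay. The eigenvalues of $I-P$ are $0$, then $\varepsilon$ with multiplicity $k-1$, and then $1+\varepsilon$.

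Restrict the chain to a set by rejecting moves that leave it. In any partition into at most $k$ sets, some set has at least two states. If it contains two leaves, the difference of their indicators shows that its gap is at most $\varepsilon$. Otherwise it consists of the hub and one leaf, and its gap is $1/k+\varepsilon$.

As $\varepsilon\to0$, the ratio $\lambda_{k+1}/\lambda_k$ tends to infinity, yet some set always has gap at most $(1+o(1))\lambda_{k+1}/k$. So items 1 and 3 of Theorem 3.1 both fail for finite chains.
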